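\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\pf}{\noindent\emph{Proof: }}
\newcommand{\epf}{\hfill$\blacksquare$\medskip}
\newcommand{\A}{\mathbb{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Poly}{\mathcal{P}}
\newcommand{\pcw}{x^{\operatorname{pc}}}

\begin{document}

\title{Counting Facets: Active Sets of Pseudocodewords in Expander and
Random LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the LP decoding polytope of a $(d_v,d_c)$-regular code of length
$n$, every codeword has $(d_v+1)n$ active inequalities. Dimakis and
Wainwright proved that in an $(\alpha,\delta)$-expander code with
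$\delta>1/2$, every fractional pseudocodeword has linearly fewer. Under
the same hypothesis, and for large $n$, we prove a larger gap. Its
constant is asymptotically optimal when $\delta$ is fixed, $d_v$ is
large and $\alpha$ is small. We then show that random codes have much
smaller active sets. In Gallager's ensemble, with positive design rate
bounded away from one, the largest active set of a fractional
pseudocodeword has size $(1+o(1))\,n\ln^2 d_v/\ln\ln d_v$, with
probability tending to one as first $n$ and then $d_v$ grows. The
earlier bound is never below $d_vn/16$. For such degrees, no long
regular code with linear distance and without four-cycles does better
than $(1-o(1))\,n\ln d_v$. As a consequence, for these random codes
exhaustive guessing of one facet finds a unique ML codeword in the
presence of $d_v^{1-o(1)}$ pseudocodewords of higher likelihood.
\end{abstract}

\section{Introduction}

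Low-density parity check (LDPC) codes~\cite{Gallager} can be decoded by
minimizing a linear cost over a polytope that contains all codewords.
This is the linear programming (LP) decoder of Feldman, Wainwright and
Karger~\cite{FWK}. It differs from maximum likelihood (ML) decoding
only because the polytope has additional, fractional vertices, so it is
useful to know what distinguishes these vertices from codewords. One
distinguishing feature is the number of defining inequalities that a
vertex meets with equality. When this number is small at every
fractional vertex, most facets through the ML codeword miss any given
competitor, and the decoder can be repaired by guessing one of them.

\head{Previous work:} In a $(d_v,d_c)$-regular code, each codeword has
$\gamma_{cw}n$ active inequalities, where $\gamma_{cw}=d_v+1$. Let
$\Gamma n$ be the largest number of active inequalities at a fractional
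vertex. The main theorem of Dimakis and Wainwright~\cite{DW} states
that $(\alpha,\delta)$-expander codes~\cite{SS} with $\delta>1/2$
satisfy
\begin{equation}\label{EqOld}
\Gamma\;\le\;\gamma_{cw}-\alpha\big[1+(d_c-2)\delta d_v\big].
\end{equation}
The journal version~\cite{DGW} has the same bound, and we know of no
later improvement. The closest later work is that of Chen, Cheng, Li
and Ouyang~\cite{CCLO} (see also~\cite{BFRV}). They bound the expansion
of sets larger than $\alpha n$, deduce that the minimum distance is at
least $\alpha n/(2(1-\delta))-O(1)$, and show that this is nearly
attained for large degrees. For random codes, stopping sets of a given
size were counted in expectation by Orlitsky, Viswanathan and
Zhang~\cite{OVZ}. Rathi~\cite{Rathi} computed the second moment of
that count, under conditions to be verified for each pair of degrees.

\head{Our contributions:} We prove three results on $\Gamma$.
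\begin{enumerate}
\item Under the hypothesis of~\eqref{EqOld}, Theorem~\ref{ThmExp} gives
\[
\Gamma\le\gamma_{cw}-\kappa\alpha\Big[1+(d_c-2)\frac{d_v}{2}\Big]
+O(n^{-1/3}),\qquad
\kappa=\frac{d_v-2}{2((1-\delta)d_v-1)}.
\]
The tradeoff of~\cite{CCLO} would give only $1/(2(1-\delta))$ in place
of $\kappa$, which is smaller at every degree. For fixed $\delta$,
large $d_v$ and small $\alpha$, the new gap is optimal up to a factor
tending to one.

\item The right side of~\eqref{EqOld} is always of order $d_v$.
Theorem~\ref{ThmRand}, our main result, shows that for Gallager's
random codes with $d_v<d_c=O(d_v)$ the true value is
\[
\Gamma=(1+o(1))\,\frac{\ln^2 d_v}{\ln\ln d_v},
\]
with probability tending to one as $n\to\infty$ and then
$d_v\to\infty$. Thus the constant-factor separation between codewords
and fractional vertices becomes a factor $d_v^{1-o(1)}$.

\item For the same degrees, Theorem~\ref{ThmAll} shows that
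$\Gamma\ge(1-o(1))\ln d_v$ for every long regular code with linear
distance in which no check lies on two four-cycles. Within this class,
random codes are therefore optimal up to a factor
$(1+o(1))\ln d_v/\ln\ln d_v$.
\end{enumerate}
Section~\ref{SecDec} gives the consequence for facet guessing.

\section{Background}

We work with binary codes given by a simple bipartite graph with $n$
bits of degree $d_v$ and $m=nd_v/d_c$ checks of degree $d_c$, where
$3\le d_v<d_c$. The design rate is $R=1-m/n$. For a set $S$ of bits,
$N(S)$ is the set of adjacent checks and $W(S)$ is the set of all other
checks. The bits adjacent to a check $a$ form the set $N(a)$.

\head{Relaxed polytope and LP decoding:} The relaxed polytope $\Poly$
is defined by the $2n$ box inequalities $0\le x_i\le1$ and the
forbidden set inequalities
\begin{equation}\label{EqForb}
\sum_{i\in N(a):\,f_i=0}x_i+\sum_{i\in N(a):\,f_i=1}(1-x_i)\;\ge\;1,
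\end{equation}
one for each check $a$ and each word $f\in\{0,1\}^{N(a)}$ of odd
weight. The left side is the $\ell_1$ distance from $f$ to the
restriction $x_{N(a)}$. For a fixed check, these inequalities and the
box inequalities describe the convex hull of the even words~\cite{FWK}.
The integral vertices of $\Poly$ are the codewords, and the other
vertices are called fractional pseudocodewords. The LP decoder
minimizes a linear cost, the negative log-likelihood, over $\Poly$.

\head{Active sets:} The active set $\A(x)$ consists of the defining
inequalities that hold with equality at $x$. An even word is at
distance one from exactly $d_c$ odd words, so a codeword has
$n+d_cm=\gamma_{cw}n$ active inequalities. We set
\[
\Gamma=\frac1n\max\big\{|\A(\pcw)|:\ \pcw
\text{ is a fractional pseudocodeword}\big\},
\]
with $\Gamma=0$ if there is no such vertex.

\head{Stopping sets:} A set $S$ of bits is a stopping set if no check
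has exactly one neighbor in $S$. We call $S$ connected if the subgraph
induced on $S\cup N(S)$ is connected.

\section{Structure of the relaxed polytope}

\begin{definition}
A code is an $(\alpha,\delta)$-expander if every set $T$ of at most
$\alpha n$ bits has $|N(T)|\ge\delta d_v|T|$.
\end{definition}

For $\frac12<\delta<1-\frac1{d_v}$ we put
\[
b=(1-\delta)d_v-1>0,\qquad
\kappa=\frac{d_v-2}{2b}>\frac1{2(1-\delta)}>1 .
\]
In the next two subsections, implied constants depend only on
$d_v,d_c,\alpha$ and $\delta$.

\subsection{Fractional support of pseudocodewords}

\begin{definition}
The fractional support of $x\in\Poly$ is the set of bits $i$ with
$0<x_i<1$.
\end{definition}

The fractional support is a stopping set~\cite{DW}. Indeed, if a check
had exactly one fractional bit, one of the two roundings of that bit
would give an odd word at distance less than one.

\begin{proposition}\label{PropSupp}
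In an $(\alpha,\delta)$-expander code with
$\frac12<\delta<1-\frac1{d_v}$, every nonempty stopping set $S$
satisfies
\[
|S|\ge\kappa\alpha n-O(n^{2/3})\quad\text{and}\quad
|N(S)|\ge\tfrac12 d_v\kappa\alpha n-O(n^{2/3}).
\]
\end{proposition}

\pf We need a bound on the expansion of sets larger than $\alpha n$.
As in~\cite{CCLO}, we obtain it by passing to a random subset. We
sample large subtrees instead of single bits, which keeps more edges. A
similar saving is known for the bisection width of regular
graphs~\cite{KM}.

\begin{lemma}\label{LemTrade}
Every connected set $S$ of $s\ge\alpha n$ bits satisfies
\[
|N(S)|\ge(d_v-1)s-\frac{bs^2}{\alpha n}-O(n^{2/3}).
\]
\end{lemma}

\pf For a set $T$ of bits let $\beta(T)=(d_v-1)|T|-|N(T)|$. This is the
number of edges minus the number of nodes of the subgraph induced on
$T\cup N(T)$. Expansion gives $\beta(T)\le b|T|$ when $|T|\le\alpha n$,
and adding a bit increases $\beta$ by less than $d_v$. Hence every $T$
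satisfies
\begin{equation}\label{EqBeta}
\beta(T)\le b|T|+d_v\big(|T|-\lfloor\alpha n\rfloor\big)_+ .
\end{equation}

Let $H$ be the subgraph induced on $S\cup N(S)$, and let
$\ell=\lceil n^{1/3}\rceil$. Root a spanning tree of $H$ and repeatedly
detach a minimal rooted subtree with at least $\ell$ nodes. This
divides the nodes of $H$ into $q\le2n/\ell+1$ trees, each with at most
$d_c\ell$ nodes. Exactly $\beta(S)+q$ edges of $H$ belong to none of
these trees.

Keep each tree independently with probability $p=\alpha n/s$. Let $H'$
be the subgraph induced on the kept nodes, and let $T$ be its set of
bits. Each kept tree has one edge fewer than it has nodes, and every
other edge of $H$ survives with probability at least $p^2$. Writing
$e$ and $v$ for the numbers of edges and nodes, we get
\[
\E[e(H')-v(H')]\ge p^2(\beta(S)+q)-pq\ge p^2\beta(S)-q .
\]
On the other hand,
\[
e(H')-v(H')=\sum_{a\text{ kept}}\big(|N(a)\cap T|-1\big)-|T|
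\le\sum_{a\in N(T)}\big(|N(a)\cap T|-1\big)-|T|=\beta(T).
\]
The size of $T$ has mean $\alpha n$ and variance at most $d_c\ell n$.
Taking expectations in~\eqref{EqBeta} therefore gives
\[
p^2\beta(S)\le b\alpha n+q+d_v\big(1+\sqrt{d_c\ell n}\big)
=b\alpha n+O(n^{2/3}).
\]
Dividing by $p^2\ge\alpha^2$ proves the lemma. \epf

We return to the proposition. A component of a stopping set is a
stopping set, so we may assume that $S$ is connected. Let $s=|S|$.
Since $|N(S)|\le d_vs/2$, expansion forces $s>\alpha n$.
Lemma~\ref{LemTrade} then gives
\[
\kappa bs=(d_v/2-1)s\le\frac{bs^2}{\alpha n}+O(n^{2/3}),
\]
which is the first claim. Next, grow a connected subset
$S_1\subseteq S$ one bit at a time until it has
$\min(s,\lceil\kappa\alpha n\rceil)=\kappa\alpha n+O(n^{2/3})$ bits.
Applied to $S_1$, the lemma gives
\[
|N(S)|\ge|N(S_1)|\ge(d_v-1-b\kappa)\kappa\alpha n-O(n^{2/3}).
\]
As $d_v-1-b\kappa=d_v/2$, this is the second claim. \epf

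\noindent\textbf{Remarks:} (a) The support of a codeword is a stopping
set. For regular codes of fixed degrees, the proposition thus improves
the distance bound of~\cite{CCLO} as well. (b) The restriction
$\delta<1-1/d_v$ costs nothing. The set of all bits is a stopping set,
and $\kappa\to\infty$ as $\delta\uparrow1-1/d_v$. So for fixed
$\alpha$ and degrees, no sufficiently long code has
$\delta\ge1-1/d_v$.

\subsection{Sizes of active sets in expander codes}

\begin{theorem}\label{ThmExp}
In an $(\alpha,\delta)$-expander code with
$\frac12<\delta<1-\frac1{d_v}$, every fractional pseudocodeword
satisfies
\[
|\A(\pcw)|\le(\gamma_{cw}-\Delta)n+O(n^{2/3}),\qquad\text{where}\quad
\Delta=\kappa\alpha\Big[1+(d_c-2)\frac{d_v}2\Big].
\]
\end{theorem}

\pf The following lemma translates between active sets and stopping
sets. Part (a) is the count of~\cite{DW}. Part (b) is a standard
converse that we will need for the lower bounds.

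\begin{lemma}\label{LemCount}
(a) If $x\in\Poly$ has fractional support $S$, then
\[
|\A(x)|\le n-|S|+d_c|W(S)|+2|N(S)|.
\]
(b) If $x\in\Poly$ vanishes outside a set $S$, then
$|\A(x)|\ge n-|S|+d_c|W(S)|$. If $S$ is a nonempty stopping set that
contains the support of no nonzero codeword, then some fractional
pseudocodeword vanishes outside $S$.
\end{lemma}

\pf In both parts, each bit outside $S$ contributes one active
inequality and each check in $W(S)$ contributes $d_c$.

In (a), the bits of $S$ contribute nothing. For $a\in N(S)$, the point
$x_{N(a)}$ is a convex combination that gives positive weight to two
distinct even words. If~\eqref{EqForb} is active, then $f$ is at
distance one from both. Two vertices of a cube have at most two common
neighbors, so $a$ contributes at most two.

In (b), the point equal to $1/2$ on $S$ and to $0$ elsewhere
satisfies~\eqref{EqForb}. Hence the face
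$\{x\in\Poly:x_i=0\text{ for }i\notin S\}$ has a nonzero vertex, and by
assumption this vertex is not a codeword. \epf

The bound in part (a) equals $\gamma_{cw}n-|S|-(d_c-2)|N(S)|$, so the
theorem follows from Proposition~\ref{PropSupp}. \epf

The gap $\Delta$ exceeds the gap in~\eqref{EqOld} by a factor of at
least $\kappa/(2\delta)>1/(4\delta(1-\delta))>1$. For example, $d_v=5$
and $\delta=3/4$ give $\kappa=6$. The gap is then at least four times
that of~\eqref{EqOld}, and three times what follows from~\cite{CCLO}.
For large degrees, little further improvement is possible.

\begin{proposition}\label{PropTight}
Fix $\delta\in(\frac12,1)$ and $\eta>0$. Let $d_v$ be sufficiently
large, let $d_c>d_v$, and let $\alpha$ be sufficiently small in terms
of these parameters. Then there are arbitrarily long
$(\alpha,\delta)$-expander codes with
$\Gamma\ge\gamma_{cw}-(1+\eta)\Delta$.
\end{proposition}

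\pf Following~\cite{CCLO}, we plant the incidence graph of a spectral
expander. We modify it so that it supports no nonzero codeword, and we
attach it so that the code stays regular.

Write $d=d_v$ and $\epsilon=1-\delta-2/\sqrt d>0$. Since
$\delta+1/d<1-1/d$, there are $\alpha_1>0$ and $(d,d_c)$-regular
$(\alpha_1,\delta+1/d)$-expanders $G_1$ of arbitrarily large length
$n_1$~\cite[Ch.~8]{RU}. Let $s$ be the least multiple of $2d_c$ with
$2\epsilon s\ge\alpha(n_1+s)$, and put $n=n_1+s$. For large $s$ there
is a simple $d$-regular graph $G_0$ on a set $S$ of $s$ new bits with
second eigenvalue at most $3\sqrt d$~\cite{Friedman}. By~\cite{AC},
every $T\subseteq S$ spans at most
\begin{equation}\label{EqMix}
\frac{d|T|^2}{2s}+\frac32\sqrt d\,|T|
\end{equation}
edges of $G_0$.

Create one check for each edge of $G_0$, adjacent to its two ends.
Delete one of these checks, and attach its two bits to two different
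checks that do not already contain them. This leaves $t=ds/2-1$ new
checks. By~\eqref{EqMix}, a nonempty $T\subseteq S$ with
$|T|\le\alpha n\le2\epsilon s$ has
\[
|N(T)|\ge d|T|-\frac{d|T|^2}{2s}-\frac32\sqrt d\,|T|-1\ge\delta d|T|.
\]

To reach degree $d_c$, the new checks need $d_ct'$ more edges in
total, where $t'=t-ds/d_c$ is an integer. Delete $t'$ checks of $G_1$
with pairwise disjoint neighborhoods, and use each of their bits for
one missing edge. For small $\alpha$, these checks can be chosen
greedily, and $\alpha n\le\alpha_1n_1$. Each old bit loses at most one
old check. So a set $T$ of at most $\alpha n$ old bits still has at
least $\delta d|T|$ neighbors among the old checks. The bits of $S$
meet only new checks, and therefore the whole code is an
$(\alpha,\delta)$-expander.

The set $S$ is a stopping set. By~\eqref{EqMix}, every cut of $G_0$ has
at least $d/2-3\sqrt d>3$ edges. The unmodified checks of $G_0$
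therefore force a codeword supported in $S$ to be constant on $S$. A
check with three neighbors in $S$ forces this constant to be zero.
Lemma~\ref{LemCount}(b) now gives
\[
\gamma_{cw}-\Gamma\le\frac{s+d_ct}{n}
\le\frac sn\Big(1+\frac{d_cd}2\Big).
\]
As $n\to\infty$ we have $s/n\to\alpha/(2\epsilon)$. The limit of the
right side is thus at most
$\frac{1-\delta}{\epsilon}\cdot\frac{d_c}{d_c-2}\,\Delta$, which is
less than $(1+\eta)\Delta$ for large $d$. \epf

\subsection{Sizes of active sets in random codes}

We first note how far~\eqref{EqOld} can reach. Suppose that arbitrarily
long $(\alpha,\delta)$-expanders exist, with $\delta>1/2$. Applying
expansion to a random set of $\lfloor\alpha n\rfloor$ bits gives
$\delta\alpha d_c\le1-(1-\alpha)^{d_c}$, and in particular
$\alpha<2/d_c$. The right side of~\eqref{EqOld} is therefore at least
\begin{equation}\label{EqBarrier}
d_v(1-\delta\alpha d_c)\ge d_v(1-2/d_c)^{d_c}\ge d_v/16 .
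\end{equation}

Gallager's ensemble~\cite{Gallager} is defined for $n$ divisible by
$d_c$ and consists of $d_v$ independent layers. In each layer the bits
are permuted uniformly at random and cut into $k=n/d_c$ blocks of size
$d_c$, and each block is a check.

\begin{theorem}\label{ThmRand}
For all $K>1$ and $\eta>0$ there is $d_0$ with the following property.
Fix degrees $d_0\le d_v<d_c\le Kd_v$, and let
$u_0=\ln^2d_v/\ln\ln d_v$. Then a code from Gallager's ensemble
satisfies
\[
\lim_{n\to\infty}\Pr\big[\Gamma\le(1+\eta)u_0\big]=1
\qquad\text{and}\qquad
\liminf_{n\to\infty}\Pr\big[\Gamma\ge(1-\eta)u_0\big]\ge1-\eta .
\]
\end{theorem}

\pf By Lemma~\ref{LemCount}, the task is to find how many checks a
nonempty stopping set can avoid. We bound this number from above by a
first moment and from below by a weighted second moment.

It suffices to take $\eta<1/4$ and prove the theorem with $3\eta$ in
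place of $\eta$. Write $d=d_v$ and $L=\ln d$, so that $m=dk$ and
$u_0=L^2/\ln L$. We always assume that $d$ is large in terms of $K$ and
$\eta$. The symbol $o(1)$ refers to $d\to\infty$ and does not depend on
$n$. The symbol $o_n(1)$ refers to $n\to\infty$ with the degrees fixed.

For a set $S$ of $s$ bits, put $\sigma=s/n$ and
$\lambda=\sigma d_c=s/k$. Let $J$ be binomial with parameters $d_c$ and
$\sigma$, and let $p_j=\Pr[J=j]$. In one layer, the permuted indicator
vector of $S$ is distributed as $n$ independent Bernoulli$(\sigma)$
variables conditioned to have sum $s$. This event has probability at
least $1/(n+1)$. Also
$\binom ns\le\exp(k\lambda\ln(ed_c/\lambda))$. So every function
$G\ge0$ satisfies
\begin{equation}\label{EqFirst}
\E\sum_{|S|=s}\prod_aG(|S\cap N(a)|)
\le(n+1)^d\exp\Big(k\lambda\ln\frac{ed_c}\lambda\Big)
\big(\E G(J)\big)^{dk}.
\end{equation}

\begin{lemma}\label{LemUpper}
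With probability $1-o_n(1)$, every nonempty stopping set has
$|W(S)|\le(1+2\eta)u_0k$, and every nonzero codeword has weight greater
than $Lk$.
\end{lemma}

\pf Put $u=(1+2\eta)u_0$ and $\lambda_1=\lceil(1+\eta)L\rceil$. We
consider three ranges of sizes.

\emph{Sets with $\lambda\le1/32$.} In one layer, place the elements of
$S$ one at a time. Each lands in a block that already holds an element
of $S$ with conditional probability at most $sd_c/(n-s)\le2\lambda$.
For a stopping set this must happen at least $s/2$ times, which has
probability at most $2^s(2\lambda)^{s/2}=(8\lambda)^{s/2}$. The
expected number of stopping sets of size $s$ is thus at most
\[
\big[(ed_c/\lambda)(8\lambda)^{d/2}\big]^s\le\lambda^s
\le(s/k)\,32^{1-s}.
\]
The sum over $s\ge1$ is $O(1/k)$. With probability $1-o_n(1)$, this
range therefore contains no nonempty stopping set, and hence no nonzero
codeword.

\emph{Sets with $1/32<\lambda\le\lambda_1$.} Take $G(0)=1+\lambda$,
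$G(1)=0$, and $G(j)=1$ otherwise. Since $p_1=\lambda p_0/(1-\sigma)$,
we have $\E G(J)=1+\lambda p_0-p_1\le1$. By~\eqref{EqFirst} and
Markov's inequality, some stopping set of size $s$ has $|W(S)|\ge uk$
with probability at most
\[
(n+1)^d\exp\big(k[\lambda\ln(32ed_c)-u\ln(1+\lambda)]\big).
\]
The function $\lambda/\ln(1+\lambda)$ is increasing, so
\[
\frac{\lambda\ln(32ed_c)}{\ln(1+\lambda)}\le(1+\eta+o(1))u_0\le u-1 .
\]
The probability is then at most $(n+1)^d(33/32)^{-k}$, and its sum over
$s$ is $o_n(1)$.

To count codewords, let $G$ be the indicator of the even integers. Then
\[
\E G(J)=\tfrac12\big(1+(1-2\sigma)^{d_c}\big)
\le\tfrac12\big(1+e^{-1/16}\big)<1 .
\]
The right side of~\eqref{EqFirst} is at most
$(n+1)^d\exp(k[O(L^2)-\Omega(d)])$, and its sum over $s$ is again
$o_n(1)$.

\emph{Sets with $\lambda>\lambda_1$.} Passing to a subset can only
enlarge $W(S)$. It is thus enough to bound $|W(S)|$ for all sets with
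$\lambda=\lambda_1$, whether or not they are stopping sets. Take
$G(0)=d^\eta$ and $G(j)=1$ otherwise, so that
$\E G(J)\le1+d^\eta e^{-\lambda_1}\le1+1/d$. Some such set has
$|W(S)|\ge uk$ with probability at most
$(n+1)^d\exp(k[O(L^2)-\eta uL])=o_n(1)$. \epf

For the lower bound we fix
\[
\lambda=\lceil L-\ln L+2\ln\ln L\rceil,\qquad s=\lambda k,\qquad
\sigma=\lambda/d_c,\qquad w=(1-2\eta)u_0/d .
\]
We will weight the sets of size $s$ so as to favor stopping sets that
avoid a fraction $w$ of the checks. The weights are chosen to cancel
the first-order correlation between two sets, an idea due to Achlioptas
and Peres~\cite{AP}.

For $-\sigma/(1-\sigma)\le\rho\le1$, let $P_\rho$ be the law of
$(x,x')\in\{0,1\}^{d_c}\times\{0,1\}^{d_c}$ under which the pairs
$(x_i,x_i')$ are independent, with Bernoulli$(\sigma)$ marginals and
correlation coefficient $\rho$. We write $|x|$ for the Hamming weight.

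\begin{lemma}\label{LemWeight}
There is a function $F$ on $\{0,\dots,d_c\}$, independent of $n$, that
vanishes at $1$, is positive elsewhere, and has the following
properties.
\begin{enumerate}
\item[(i)] The numbers $\nu(j)=F(j)p_j$ form a probability distribution
with mean $\lambda$, and $\nu(0)=w$.
\item[(ii)] $D:=\sum_{j\ne1}\nu(j)\ln F(j)\le(1-2\eta+o(1))L^2/d$.
\item[(iii)] For all $\rho\le1-\eta$ we have
$\Lambda(\rho):=\E_{P_\rho}[F(|x|)F(|x'|)]\le1+\tau\rho^2$, where
$\tau=d^{-1-\eta+o(1)}$.
\end{enumerate}
\end{lemma}

\pf The choice of $\lambda$ gives $p_0=\Theta(L/(d\ln^2L))$ and
$p_1=\Theta(L^2/(d\ln^2L))$. Both are $o(w)$. Put
$y=w/p_0=\Theta(L\ln L)$, and define
\[
F(0)=y,\qquad F(1)=0,\qquad F(j)=1+\phi(j)\quad(j\ge2),
\]
where $\phi(j)=c_0+c_1(j-\lambda)$ for $j\ge2$ and
$\phi(0)=\phi(1)=0$. Let $t=\lambda p_0+(\lambda-1)p_1$, which equals
$\E[(J-\lambda)1_{J\ge2}]$. Property (i) is equivalent to
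\[
\E\phi(J)=p_0+p_1-w,\qquad \E[(J-\lambda)\phi(J)]=\lambda w-t .
\]
This is a linear system of the form
\[
\begin{pmatrix}1+o(1)&t\\ t&(1+o(1))\lambda\end{pmatrix}
\begin{pmatrix}c_0\\c_1\end{pmatrix}
=\begin{pmatrix}-(1+o(1))w\\(1+o(1))\lambda w\end{pmatrix},
\qquad t=o(1).
\]
Its solution has $c_0=-(1+o(1))w$ and $c_1=(1+o(1))w>0$. Hence
$F(j)\ge1+c_0-c_1\lambda>0$ for $j\ge2$. Moreover $\E\phi(J)<0$ and
$\E\phi(J)^2\le d^{-2+o(1)}$.

For (ii), the inequality $\ln(1+\phi)\le\phi$ gives
\[
D\le w\ln y+\E\phi(J)+\E\phi(J)^2\le(1+o(1))\,w\ln L .
\]

For (iii), expand functions on $\{0,1\}^{d_c}$ in the orthonormal basis
$\prod_{i\in I}\big((x_i-\sigma)/\sqrt{\sigma(1-\sigma)}\big)$, indexed
by subsets $I$ of the coordinates. Then
\[
\langle f,g\rangle_\rho:=\E_{P_\rho}[f(x)g(x')]
=\sum_I\rho^{|I|}\hat f(I)\hat g(I).
\]
We regard functions of $|x|$ as functions of $x$. By (i) and symmetry,
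$\hat F(\emptyset)=1$ and $\hat F(I)=0$ for $|I|=1$. Let
$\rho_0=1-\eta$. Every $\rho$ in (iii) has $|\rho|\le\rho_0$, so
\[
\Lambda(\rho)-1\le(\rho/\rho_0)^2\big(\Lambda(\rho_0)-1\big).
\]
Write $F-1=h+\phi$, where $|h|\le y$ and $h(j)=0$ for $j\ge2$. The form
$\langle\cdot,\cdot\rangle_{\rho_0}$ is positive semidefinite and is
bounded by the squared $L^2$ norm. Therefore
\[
\Lambda(\rho_0)-1=\langle h+\phi,h+\phi\rangle_{\rho_0}
\le2y^2P_{\rho_0}\big[|x\vee x'|\le2\big]+2\E\phi(J)^2 .
\]
The weight of the coordinatewise maximum $x\vee x'$ is binomial, with
mean $\lambda(1+\eta(1-\sigma))=(1+\eta+o(1))L$. It is at most $2$ with
probability $d^{-1-\eta+o(1)}$. Since $y=d^{o(1)}$, this proves (iii).
\epf

For $|S|=s$, define $Y(S)=\prod_aF(|S\cap N(a)|)$. This weight is
positive exactly when $S$ is a stopping set. Its mean $\mu=\E Y(S)$ is
the same for all $S$. The correlation $\rho$ of two sets of size $s$ is
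defined by
\begin{equation}\label{EqRho}
|S\cap S'|=s\big(\sigma+\rho(1-\sigma)\big).
\end{equation}

\begin{lemma}\label{LemPair}
As $n\to\infty$, the mean $\mu$ tends to a positive constant. Two sets
of correlation $\rho$ satisfy
\[
\E[Y(S)Y(S')]\le(n+1)^{3d}\Lambda(\rho)^m .
\]
Uniformly for $|\rho|\le n^{-2/5}$, they also satisfy
\[
\E[Y(S)Y(S')]\le(1+o_n(1))\,\mu^2\Lambda(\rho)^m .
\]
\end{lemma}

\pf We use the lattice local limit theorem (see~\cite{BR}) in the
following form. Let $\chi_k\to\chi$ be laws on a fixed finite subset of
$\mathbb{Z}^r$. Suppose that the differences of the support points of
$\chi$ generate $\mathbb{Z}^r$, and let $C$ be the covariance matrix of
$\chi$. Then the sum $\Sigma$ of $k$ independent samples from $\chi_k$
satisfies
\[
\Pr[\Sigma=z]\le(1+o_n(1))(2\pi k)^{-r/2}(\det C)^{-1/2}
\]
uniformly in $z\in\mathbb{Z}^r$, with asymptotic equality when
$z=\E\Sigma$. The usual proof by Fourier inversion and dominated
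convergence allows $\chi_k$ to vary, because for some $c>0$ and all
large $k$ its characteristic function has modulus at most
$e^{-c\|\omega\|^2}$ at every $\omega\in[-\pi,\pi]^r$.

The layers are independent, so we consider the factor $Y_1$ of $Y$ that
comes from one layer. Let $v_0$ and $v$ be the variances of $J$ and
$\nu$. The mean of $Y_1(S)$ is the probability that $k$ independent
samples from $\nu$ have sum $s$, divided by the same probability for
$J$. Both laws have mean $\lambda=s/k$. Hence
$\E Y_1(S)\to(v_0/v)^{1/2}$ and $\mu\to(v_0/v)^{d/2}$.

For two sets, let $Q_\rho$ be the law with density
$F(|x|)F(|x'|)/\Lambda(\rho)$ relative to $P_\rho$. Let $\Sigma$ be the
sum of $k$ independent copies of $(|x|,|x'|,x\cdot x')$, and let
$z=(s,s,|S\cap S'|)$. The permuted pair of indicator vectors is
distributed as $k$ samples from $P_\rho$ conditioned on $\Sigma=z$.
Thus
\begin{equation}\label{EqPair}
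\E[Y_1(S)Y_1(S')]
=\Lambda(\rho)^k\,\frac{Q_\rho[\Sigma=z]}{P_\rho[\Sigma=z]} .
\end{equation}
Under $P_\rho$, the event $\Sigma=z$ says that a multinomial vector
with four cells equals its mean. The mean is a most likely value among
at most $(n+1)^3$, so the denominator is at least $(n+1)^{-3}$. This
proves the first bound.

Now let $\rho\to0$. Under both $P_0$ and $Q_0$, the summand takes the
values $(2,2,2)$, $(3,2,2)$, $(2,3,2)$ and $(2,2,1)$, so the lattice
condition holds. The quotient in~\eqref{EqPair} is therefore at most
$(1+o_n(1))(\det C_P/\det C_Q)^{1/2}$, where $C_P$ and $C_Q$ are the
covariance matrices of the summand under $P_0$ and $Q_0$.

Replacing the third coordinate by $\sum_i(x_i-\sigma)(x_i'-\sigma)$
changes neither determinant. Under both laws, $x$ and $x'$ are
independent and identically distributed, and all their coordinates have
mean $\sigma$. The new covariance matrices are consequently diagonal.
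The first two entries are $v_0,v_0$ under $P_0$ and $v,v$ under $Q_0$.
The third entry is
\[
\sum_{i,j}\operatorname{Cov}(x_i,x_j)^2\ge d_c\sigma^2(1-\sigma)^2,
\]
with equality under $P_0$. So the quotient is at most
$(1+o_n(1))v_0/v$. Multiplying over the $d$ layers gives the second
bound. \epf

\begin{lemma}\label{LemExist}
With probability at least $1-o(1)-o_n(1)$, there is a stopping set of
size $s$ with $|W(S)|\ge wm-n^{2/3}$.
\end{lemma}

\pf Call a set $S$ of size $s$ typical if
\[
\ln Y(S)\le mD+n^{2/3}\qquad\text{and}\qquad|W(S)|\ge wm-n^{2/3}.
\]
Let $Z$ be the sum of $Y(S)$ over the typical sets. If $Z>0$, then the
required stopping set exists.

Fix $S$ and reweight the ensemble by $Y(S)/\mu$. The numbers
$|S\cap N(a)|$ then become independent samples from $\nu$, conditioned
to have sum $s$ in every layer. This condition has probability of order
$n^{-d/2}$. Before conditioning, $\ln Y(S)$ and $|W(S)|$ are sums of
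$m$ bounded independent terms with means $D$ and $w$. By Hoeffding's
inequality~\cite{Hoeffding}, $S$ is typical with reweighted probability
$1-o_n(1)$. Hence $\E Z=(1-o_n(1))\binom ns\mu$.

The quantity $\E Z^2/\binom ns^2$ is an average over independent
uniform sets $S$ and $S'$. Hoeffding's inequality for sampling without
replacement states that $|S\cap S'|$ differs from $\sigma s$ by at
least $t$ with probability at most $2e^{-2t^2/s}$. Since
$(1-\sigma)^2\ge1/2$, it follows from~\eqref{EqRho} that $X=s\rho^2$
satisfies
\begin{equation}\label{EqTail}
\Pr[X\ge t]\le2e^{-t}\qquad(t\ge0).
\end{equation}
For $\rho\le1-\eta$, Lemma~\ref{LemWeight}(iii) gives
$\Lambda(\rho)^m\le e^{\theta X}$, where
$\theta=m\tau/s=d\tau/\lambda=o(1)$. We divide the average into three
parts.

\emph{Pairs with $|\rho|\le n^{-2/5}$.} By Lemma~\ref{LemPair}, these
contribute at most $(1+o_n(1))\mu^2\,\E e^{\theta X}$.
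By~\eqref{EqTail},
\[
\E e^{\theta X}\le1+\int_0^\infty2\theta e^{(\theta-1)t}\,dt
=\frac{1+\theta}{1-\theta}.
\]

\emph{Pairs with $|\rho|>n^{-2/5}$ and $\rho\le1-\eta$.} Here
$X>\sigma n^{1/5}$. By Lemma~\ref{LemPair} and~\eqref{EqTail}, these
contribute at most
\[
(n+1)^{3d}\,\frac2{1-\theta}\,e^{-(1-\theta)\sigma n^{1/5}}=o_n(1).
\]

\emph{Pairs with $\rho>1-\eta$.} Here $|S\cap S'|\ge(1-\eta)s$. A fixed
set of $j$ bits lies in $S'$ with probability at most $\sigma^j$, so
these pairs have total probability at most
\[
2^s\sigma^{(1-\eta)s}=\exp\big(-(1-\eta+o(1))kL^2\big).
\]
Only typical sets enter $Z$, so the term of any pair has expectation at
most $\mu\exp(mD+n^{2/3})$. By Lemma~\ref{LemWeight}(ii),
$mD\le(1-2\eta+o(1))kL^2$. This part is therefore $o_n(1)$ as well.

By the Cauchy--Schwarz inequality,
\[
\Pr[Z>0]\ge\frac{(\E Z)^2}{\E Z^2}\ge\frac{1-\theta}{1+\theta}-o_n(1),
\]
which proves the lemma. \epf

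We now finish the proof of Theorem~\ref{ThmRand}. On the event of
Lemma~\ref{LemUpper}, Lemma~\ref{LemCount}(a) and $m<n$ give
\[
\Gamma\le3+(1+2\eta)u_0\le(1+3\eta)u_0 .
\]
On the same event, the stopping set of Lemma~\ref{LemExist} contains
the support of no nonzero codeword, because $s\le Lk$. When this set
exists and $n$ is large, Lemma~\ref{LemCount}(b) gives
\[
\Gamma\ge\frac{d_c(wm-n^{2/3})}n=(1-2\eta)u_0-o_n(1)\ge(1-3\eta)u_0 .
\]
These are the two claims of the theorem. \epf

\subsection{A lower bound for codes with few short cycles}

One may ask whether a carefully designed regular code could keep
$\Gamma$ bounded as the degrees grow. Under mild conditions it cannot.

\begin{theorem}\label{ThmAll}
For all $K>1$ and $\eta\in(0,1)$ there is $d_0$ with the following
property. Let $d_0\le d_v<d_c\le Kd_v$ and $\alpha>0$, and let $n$ be
sufficiently large in terms of these parameters. If a code has minimum
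distance at least $\alpha n$ and no check lies on more than one
four-cycle, then $\Gamma\ge(1-\eta)\ln d_v$.
\end{theorem}

\pf Write $d=d_v$ and $L=\ln d$. We first find a set of bits that
avoids many checks and meets the remaining checks several times.

\begin{lemma}\label{LemCore}
There is a nonempty set $U$ of bits such that
$d_c|W(U)|\ge(1-\eta)Ln$ and every check in $N(U)$ has at least three
neighbors in $U$.
\end{lemma}

\pf Mark each check independently with probability $p=(L-3\ln L)/d$,
and let $U$ be the set of bits with no marked neighbor. Divide the
checks into groups of sizes between $d^2$ and $2d^2$. We define two
kinds of bad events.

A check $a$ is bad if it is unmarked and has at most two neighbors in
$U$. At least $d_c-1$ bits of $N(a)$ pairwise share no check other than
$a$. Given that $a$ is unmarked, these bits lie in $U$ independently,
each with probability $(1-p)^{d-1}=(1+o(1))L^3/d$. So $a$ is bad with
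probability at most $e^{-L^3/2}$.

A group is bad if its fraction of marked checks differs from $p$ by
more than $\eta p/2$. By the Chernoff bound, this has probability at
most $2e^{-\eta^2pd^2/12}\le e^{-L^3/2}$.

Each bad event is determined by $O(d^2)$ marks, and each mark affects
$O(d^2)$ events. So each event is mutually independent of all but
$B=O(d^4)$ others. Since $e(B+1)e^{-L^3/2}<1$, the Lov\'asz local
lemma~\cite{AS} gives a marking with no bad event. Some check is then
unmarked, so $U$ is nonempty. All checks in $N(U)$ are unmarked, so
they have at least three neighbors in $U$. Finally,
$d_c|W(U)|\ge(1-\eta/2)pdn\ge(1-\eta)Ln$. \epf

By Lemma~\ref{LemCount}(b), it remains to find a fractional vertex of
the face on which all bits outside $U$ vanish. We use a version of the
canonical completion of Vontobel and Koetter~\cite{VK}. Fix
$i_0\in U$. Let $h(i)$ be the number of checks on a shortest path from
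$i_0$ to $i$ inside $U\cup N(U)$. Put $x_i=2^{-1-h(i)}$, and put
$x_i=0$ if there is no such path.

At each check, either all entries of $x$ vanish, or there are at least
three nonzero entries and they lie within a factor of two of one
another. So no entry exceeds the sum of the others, which
is~\eqref{EqForb} for words $f$ of weight one. For weight at least
three, \eqref{EqForb} holds because $x_i\le1/2$. Thus $x$ lies in the
face.

For every integer $j\ge0$ we have
$\|x\|_1\le(d_vd_c)^{j+1}+2^{-j}n$. Hence $\|x\|_1<\alpha n/2$ for
large $n$. If $x$ were a convex combination of codewords, the nonzero
ones would have total coefficient at least $x_{i_0}=1/2$, and so
$\|x\|_1\ge\alpha n/2$. The face therefore has a fractional vertex.
\epf

The codes of Theorem~\ref{ThmRand} satisfy these hypotheses with
probability $1-o_n(1)$. Their distance is linear by
Lemma~\ref{LemUpper}. Two four-cycles through one check form a subgraph
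of bounded size with more edges than nodes, and the expected number of
such subgraphs is $O(1/n)$.

\section{Improved LP decoding}\label{SecDec}

We apply these bounds to the decoder of Dimakis and
Wainwright~\cite{DW}, which works as follows.

\head{Facet guessing}
\begin{enumerate}
\item Solve the linear program over $\Poly$, and stop if the optimal
vertex is integral.
\item Otherwise, choose an inequality that is inactive at this vertex,
impose it as an equality, and solve the program again.
\item Repeat Step 2 for several single inequalities, and return the
best codeword found.
\end{enumerate}
The exhaustive version (EFG) tries every inactive inequality. The
randomized version (RFG) samples them uniformly.

\begin{corollary}\label{CorDec}
Suppose that the ML codeword is unique, and that exactly $M$ fractional
pseudocodewords have cost no greater than its cost. If
$M\Gamma<\gamma_{cw}$, then EFG returns the ML codeword, and each
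iteration of RFG finds it with probability at least
\[
\frac{\gamma_{cw}-M\Gamma}{2^{d_c-1}(1-R)+2}.
\]
In particular, take $\eta<1$ and degrees as in Theorem~\ref{ThmRand}.
With probability $1-o_n(1)$ over the code, EFG succeeds for every cost
vector that has a unique ML codeword and satisfies
\[
M\le(1-\eta)\,\frac{d_v\ln\ln d_v}{\ln^2d_v}.
\]
\end{corollary}

\pf The first claim is the covering argument of~\cite{DW}. If Step 1
returns an integral vertex, it is the ML codeword. Otherwise it is one
of the $M$ competitors. At least $(\gamma_{cw}-M\Gamma)n$ inequalities
are active at the ML codeword and at no competitor. Each of them can be
chosen in Step 2, and each defines a face on which the ML codeword is
the unique optimum. There are $(2^{d_c-1}(1-R)+2)n$ inequalities in
all, which gives the stated probability. For the second claim,
Theorem~\ref{ThmRand} gives $M\Gamma\le(1-\eta^2)d_v<\gamma_{cw}$.
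\epf

By~\eqref{EqBarrier}, the corresponding guarantee of~\cite{DW} allows
only an absolutely bounded number of competitors, whatever the degrees.
For the random codes above, Corollary~\ref{CorDec} allows a number that
is nearly linear in $d_v$. Both statements concern a single guessed
facet. The bit-guessing decoder of~\cite{DGW} tolerates polynomially
many competitors, but it fixes logarithmically many bits at once.

\section{Discussion}

We have strengthened the active-set bound of~\cite{DW} for long
expander codes. For Gallager's ensemble at large degrees, with rate
bounded away from one, we have determined the largest active set of a
fractional pseudocodeword, including its leading constant. The latter
result is asymptotic in the degrees and makes no numerical claim for
small ones, such as $(3,6)$.

Two questions remain open. The first is the best constant in
Theorem~\ref{ThmExp} at fixed degrees, since
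Proposition~\ref{PropTight} matches it only as $d_v\to\infty$. The
second is whether some code in the class of Theorem~\ref{ThmAll}
attains $\Gamma=O(\ln d_v)$, or whether the order
$\ln^2d_v/\ln\ln d_v$ of random codes is the least possible.

\end{document}
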